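\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{Condition}{Condition}
\newtheorem{Example}{Example}
\newtheorem{Algorithm}{Algorithm}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Ec}{\mathcal E}
\newcommand{\Xc}{\mathcal X}
\newcommand{\Mc}{\mathcal M}
\newcommand{\Ac}{\mathcal A}
\newcommand{\eu}{\mathrm e}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\title{Causal Learning in Arbitrary Structural Models\\ via Negatively Weighted Environments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data from several environments can reveal how an outcome responds to its direct causes, even when the causal graph is unknown and some confounders are hidden. Wang, Hu, B\"uhlmann and Guo did this efficiently for linear models under additive interventions, by giving some environments negative weight. We show that negative weights need no functional assumptions, because they can turn the observed environments into a randomized experiment. We allow any acyclic structural equation model, with nonseparable mechanisms, hidden confounders of any dimension, and descendants of the outcome among the covariates. The unobserved interventions share a shape and differ in scale. For Gaussian interventions with covariances $\sigma_e^2\Delta$, where $\Delta$ is unknown and the scales $\sigma_e$ are known and distinct, our results are as follows. (i) The law of $Y$ under $\mathrm{do}(X=x)$ is identified in all such models if and only if $\sum_e\sigma_e^2=\infty$. (ii) Under a tail condition, a single negatively weighted least squares problem, which is strongly convex, approximates the causal function. (iii) For $\alpha$-smooth causal functions of $p$ covariates, this estimator has squared error $O(n^{-2\alpha\theta/(2\alpha+p\theta)})$ from $O(\log^2 n)$ environments of size $n$. Here $\theta$ is an explicit arcsine function of the intervention strength, and the exponent is minimax optimal. We also treat unknown scales and interventions on only some covariates.
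\end{abstract}

\section{Introduction}

Regression describes what to expect of an outcome when the covariates are observed, whereas a decision maker needs to know what to expect when they are set. The two differ if a hidden variable drives both a covariate and the outcome, or if a covariate is itself an effect of the outcome. Causal invariance learning tries to close this gap by comparing environments that share the outcome mechanism \cite{icp}. The following example shows the setting we study.

\begin{Example}\label{ex}
A retailer's software chooses a discount $X_1$ from an unrecorded signal $H$ of customer interest. The customer buys or not, $Y=\pm1$, and the software then chooses a follow-up budget $X_2$. Each region $e$ perturbs these choices with noise of its own variance $t_e$, and the individual perturbations are not stored. Suppose that
\[
X_1=H+\delta_1,\qquad Y=\operatorname{sign}(X_1+H),\qquad X_2=Y+\delta_2,
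\]
where $H\sim\mathcal N(0,1)$ and $\delta\sim\mathcal N(0,t_eI_2)$. Setting $X=x$ gives purchase probability $\Phi(x_1)$. In a region with variance $t$, the observed log-odds at $X=x$ are instead
\[
\operatorname{logit}\Phi\Big(\frac{(2+t)x_1}{\sqrt{t(1+t)}}\Big)+\frac{2x_2}{t}.
\]
\end{Example}

At points with $x_1,x_2>0$, every region overstates the purchase probability, and the noisiest region overstates it least. Pooling with nonnegative weights therefore cannot improve on that one region. Moreover, the prediction risk of the causal function changes with $t$, so the causal function is not risk invariant. We shall see that a regression with weights of both signs nevertheless recovers it.

\subsection{Problem Formulation and Gaps}

Our starting point is the negative weighted distributionally robust optimization (NegDRO) method of Wang et al.\ \cite{negdro}. In a linear structural equation model (SEM) with additive interventions, they identify the causal coefficients under a positive definiteness condition, and compute them without searching over subsets of covariates. They name nonlinear models as the next goal. Their argument needs the environment risks to be quadratic and to agree at the causal model. We ask their two questions in a setting where neither property holds.
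\begin{enumerate}
\item[\textit{(Q1)}] \textbf{Causal identification.} Which collections of additive interventions determine the causal outcome model when the mechanisms, the graph and the confounding are unrestricted?
\item[\textit{(Q2)}] \textbf{Efficient learning.} Can it then be estimated at the best possible rate, without combinatorial search?
\end{enumerate}

\subsection{Results and Contributions}

The observed distribution depends linearly on the density of the intervention. If that density were constant, the covariates would be assigned independently of everything hidden. No probability density is constant, but a signed combination of densities can be nearly constant over a large region. This observation leads to the following results.
\begin{enumerate}
\item For arbitrary known intervention densities, signed weighting identifies the causal function as precisely as any method can in the worst case (Proposition~\ref{prop:dual}).
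\item For interventions of a common shape, we give a necessary and sufficient identification condition (Theorem~\ref{thm:iff}). We also determine the ambiguity left by finitely many environments (Theorem~\ref{thm:finite}).
\item A convex procedure attains the minimax exponent, which we compute exactly (Theorems~\ref{thm:upper} and~\ref{thm:lower}). For bounded mechanisms it comes arbitrarily close to the exponent of a randomized experiment, however weak the interventions are.
\item If the intervention scales are unknown, any infinite increasing sequence of them still gives identification (Theorem~\ref{thm:unknown}). For strong enough interventions, closed-form weights computed from the data give a polynomial rate (Theorem~\ref{thm:labels}).
\item It is enough to intervene on the children of the outcome and the covariates confounded with it (Theorem~\ref{thm:limited}).
\end{enumerate}
To our knowledge, these are the first identification and minimax results for multi-environment learning that allow an unknown graph together with unrestricted nonseparable confounding. They do not replace the linear theory, which can work with two environments and needs no common shape. Theorem~\ref{thm:iff} shows that in our generality no finite number of scales gives exact identification.

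\subsection{Related Literature}

\paragraph{Causal invariance learning.} The causal Dantzig \cite{dantzig}, DRIG \cite{drig} and NegDRO \cite{negdro} allow hidden confounding, and their guarantees concern linear models. Negative environment weights also appear in risk extrapolation \cite{rex}. Invariant causal prediction \cite{icp} and its nonparametric relative \cite{fair} need an invariant regression on the causes, which confounding of the outcome generally destroys. The associated search is NP-hard \cite{hard}. Recent extensions keep other structure. The mixed-integer method of \cite{mip} treats additive nonlinear effects and linear confounded models separately. The model in \cite{sola} is linear after a change of representation, and \cite{synth} uses additive outcome noise with independence and orthogonality conditions. Montagna and Locatello \cite{montagna} need only two auxiliary environments, but require an invertible map from noise to observations. This excludes Example~\ref{ex}.

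\paragraph{Nonseparable models with instruments.} The environment can be viewed as an instrument. Point identification in nonseparable models usually rests on monotonicity in a scalar disturbance \cite{imbens,torg} or on a known functional form \cite{newey}. That a widely spread independent regressor removes selection is the idea behind special regressors \cite{lewbel}; our intervention is neither observed nor widely spread. Our weights play the role of an approximate treatment bridge function \cite{prox}, whose existence is usually assumed. Chen, Zhang and Cui \cite{aiv} cancel confounding with signed functions of an instrument. They assume that the treatment density is additive in instrument and confounder, and note that this can fail when the instrument is added to the treatment. Proposition~\ref{prop:dual} is related to the linear programming approach to partial identification \cite{mst}.

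\paragraph{Extrapolation.} Combining several noise levels is familiar from SIMEX \cite{simex}, which extrapolates to zero noise. We extrapolate to infinite noise. The summability condition comes from the classical theorems of M\"untz and Blaschke \cite{rudin}. The arcsine exponent is a known harmonic measure: Brown and Grabovsky \cite{bg} obtain it for the extrapolation of completely monotone functions. Matching linear estimators to lower bounds through duality and the three-lines theorem follows Polyanskiy and Wu \cite{pw}. Our contribution is to reduce causal learning to this analytic problem and, conversely, to realize its extremal functions by causal models.

\subsection{Preliminaries and Notation}

Write $P\phi=\int\phi\,dP$ and $\Xc=[0,1]^p$. Constants hidden in $\lesssim$ may depend on the fixed parameters of the model class, including $p$, but not on the sample size. Let $\Ac$ be the set of analytic functions on $\mathbb C_+=\{\operatorname{Re}z>0\}$ that are bounded by one in modulus and real on $(0,\infty)$. We use four classical facts; see \cite{rudin} for the first three and \cite[Theorem 2.12]{tsy} for the last.
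\begin{enumerate}
\item[(F1)] \emph{Blaschke.} If $F\in\Ac$ vanishes at distinct $\lambda_1,\dots,\lambda_K>0$, then $|F(z)|\le\prod_i|\lambda_i-z|/|\lambda_i+z|$. If $\lambda_i>0$ and $\sum_i1/\lambda_i<\infty$, then $\prod_i(\lambda_i-z)/(\lambda_i+z)$ converges to an element of $\Ac$.
\item[(F2)] \emph{Three lines.} Let $\Psi$ be analytic with $|\Psi|\le1$ on $\{|\operatorname{Im}u|<\pi/2\}$, and let $|\Psi|\le\zeta$ on $\R$. Then $|\Psi(u)|\le\zeta^{1-2|\operatorname{Im}u|/\pi}$.
\item[(F3)] \emph{Hahn--Banach.} The distance from a vector to a subspace of a normed space is the value at that vector of some functional of norm at most one that vanishes on the subspace.
\item[(F4)] \emph{Assouad.} Suppose laws indexed by $\{\pm1\}^J$ have Kullback--Leibler divergence at most $1/2$ whenever their indices differ in one coordinate. Then every estimator of the index has worst-case expected Hamming error at least $J/4$.
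\end{enumerate}

\subsection{Organization}

Section~\ref{sec:model} sets up the model and explains the role of negative weights. Sections~\ref{sec:id} and~\ref{sec:alg} answer (Q1) and (Q2), and Section~\ref{sec:lim} treats limited interventions. All proofs are in the appendices.

\section{Multi-environment Models and Negative Weights}\label{sec:model}

\subsection{Nonparametric Additive Interventions}

Let $\Ec$ be a finite or countable set of environments. In environment $e$, the pair $(X,Y)\in\R^p\times[-1,1]$ has law $P_e$ generated by
\begin{equation}\label{eq:sem}
X_j=g_j(\mathrm{Pa}(X_j),H)+\delta^e_j\quad(1\le j\le p),\qquad Y=g_Y(\mathrm{Pa}(Y),H).
\end{equation}
The parent sets come from an unknown acyclic graph, in which $Y$ may have children. The mechanisms $g_j,g_Y$ are arbitrary measurable functions. The random element $H$ collects all hidden variables and noise terms. The mechanisms and the law of $H$ are the same in every environment. The intervention $\delta^e$ is unobserved, is independent of $H$, and has density $\mu_e$. A real outcome can be mapped injectively into $[-1,1]$, so the bound on $Y$ costs nothing in statements about its law.

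Let $Y(x)$ be the outcome when $X$ is set to $x$. The \emph{causal outcome model} is the law of $Y(x)$, and the \emph{causal function} is $f^*(x)=\E\,Y(x)$. Both depend on $x$ only through the direct causes of $Y$. Let $G_j(x)$ be $g_j$ evaluated at $(x,Y(x),H)$. This is the natural value of $X_j$ in the sense of \cite{swig}. The random vector
\[
D_x=x-G(x)
\]
is the intervention that would move the covariates to $x$.

\begin{Lemma}\label{lem:dens}
For every bounded measurable $\phi$,
\begin{equation}\label{eq:dens}
P_e\phi=\int_{\R^p}\E\big[\mu_e(D_x)\,\phi(x,Y(x))\big]\,dx .
\end{equation}
\end{Lemma}

Thus $X$ has density $\pi_e(x)=\E\,\mu_e(D_x)$, and $m_e(x):=\pi_e(x)\E_e[Y\mid X=x]$ equals $\E[\mu_e(D_x)Y(x)]$. Confounding and reverse causation both enter through the single factor $\mu_e(D_x)$.

\subsection{Signed Mixtures as Experiments}

For weights $w_e$ of either sign, put $\mu_w=\sum_ew_e\mu_e$. If $\mu_w(D_x)$ were identically one, then by \eqref{eq:dens} the signed mixture $\sum_ew_eP_e$, restricted to $\Xc$, would be the law of an experiment that assigns $X$ uniformly at random. The next result shows that the error in approximating this constant is the only obstacle to identification.

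\begin{Proposition}\label{prop:dual}
Fix the densities $\mu_e$, the law of $H$, and $G$ as a function of $(x,H)$. Let
\[
\omega=\inf_w\int_\Xc\E\Big|1-\sum_ew_e(x)\mu_e(D_x)\Big|\,dx,
\]
where the $w_e$ are bounded measurable functions, finitely many of them nonzero. Consider pairs of outcome mechanisms, possibly using further independent noise, that generate the same laws $(P_e)_{e\in\Ec}$. The largest $L^1(\Xc)$ distance between their causal functions is exactly $2\omega$.
\end{Proposition}

The best weights here depend on the unknown model. We next describe a regime in which one set of weights, constant in $x$, works for all models at once.

\section{Intervention Doses and Causal Identification Conditions}\label{sec:id}

\subsection{Causal Identification Condition}

\begin{Condition}[Common shape]\label{cond:shape}
We have $\delta^e\overset d=\sigma_e\xi$ for distinct scales $\sigma_e>0$, where $\xi$ has density $a\,\eu^{-N(d)}$. The function $N$ is continuous, positive away from the origin, and satisfies $N(cd)=c^qN(d)$ for all $c\ge0$ and some $q>0$.
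\end{Condition}

This covers centered Gaussian interventions with any nonsingular covariance ($q=2$), independent Laplace interventions ($q=1$), and many skewed or dependent laws. We call $t_e=\sigma_e^q$ the \emph{dose} and put $k=p/q$, so that
\begin{equation}\label{eq:mu}
\mu_e(d)=a\,t_e^{-k}\eu^{-N(d)/t_e}.
\end{equation}
We write $P_t,\mu_t,\pi_t,m_t$ for the corresponding objects at a generic dose $t$. Condition~\ref{cond:shape} is assumed throughout Sections~\ref{sec:id} and~\ref{sec:alg}. The function $N$ and the constant $a$ are unknown. Unless stated otherwise, $q$ and the doses are known. Only the ratios of the doses matter, since a common factor can be absorbed into $N$.

\begin{Condition}[Infinite total dose]\label{cond:sum}
$\sum_{e\in\Ec}t_e=\infty$.
\end{Condition}

\begin{Theorem}\label{thm:iff}
\textup{(a)} Suppose Condition~\ref{cond:sum} holds. If two models \eqref{eq:sem} with these doses generate the same $(P_e)_{e\in\Ec}$, then they give the same law to $Y(x)$ for almost every $x\in\R^p$. Their graphs, mechanisms, hidden variables and functions $N$ may all differ.

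\textup{(b)} Suppose Condition~\ref{cond:sum} fails. Then there is $c>0$ such that, for every measurable $\psi$ with $|\psi|\le\one_\Xc$, some model has $f^*=c\psi$ although $Y$ is a fair coin independent of $X$ in every environment. This remains true if an environment without intervention is added.
\end{Theorem}

Part (a) needs no faithfulness, smoothness or moment assumption. It also needs no strong intervention: Gaussian variances $\sigma_e^2=\eta/e$ for $e=1,2,\dots$ suffice for any $\eta>0$, whereas $\sigma_e^2=\eta/e^2$ never do.

\subsection{Causal Identification with Finitely Many Environments}

Quantitative statements require control of units whose natural covariate values lie far from the region of interest.

\begin{Condition}[Tails]\label{cond:tail}
For some $\kappa>0$ and $M<\infty$, we have $\sup_{x\in\Xc}\E\,\eu^{\kappa N(D_x)}\le M$.
\end{Condition}

For Gaussian interventions this says that $G(x)$ is sub-Gaussian, uniformly over $\Xc$. Let $\Mc$ be the class of models satisfying Condition~\ref{cond:tail} for given $N,\kappa,M$. We take $M>\max_{\Xc}\eu^{\kappa N}$, so that $G\equiv0$ satisfies the condition strictly.

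\begin{Theorem}\label{thm:finite}
Let $\Ec$ be finite. Let $\mathrm{gap}$ be the supremum of $\|f^*-\tilde f^*\|_{L^\infty(\Xc)}$ over pairs of models in $\Mc$ that generate the same $(P_e)_{e\in\Ec}$. For every $\kappa'>\kappa$ there is $c_0>0$, independent of the doses and their number, such that
\[
c_0\prod_{e\in\Ec}\frac1{1+2\kappa't_e}\ \le\ \mathrm{gap}\ \le\ 6M\prod_{e\in\Ec}\frac1{1+2\kappa t_e}.
\]
\end{Theorem}

If $\Pi$ denotes the product on the right, then $\mathrm{gap}=\Pi^{1+o(1)}$ as $\Pi\to0$. Each new dose contributes its own factor, even if it is weaker than all earlier ones. For doses in a fixed interval away from zero, $\Theta(\log(1/\eps))$ environments are therefore necessary and sufficient for ambiguity $\eps$.

\subsection{Unknown Doses}

\begin{Theorem}\label{thm:unknown}
Let two models satisfy Conditions~\ref{cond:shape} and~\ref{cond:tail}, each with its own doses, its own $N,\kappa,M$, and its own $q>1$. Suppose they generate the same $(P_e)_{e\in\Ec}$, and that the doses of the first contain an infinite increasing sequence. Then they give the same law to $Y(x)$ for almost every $x$.
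\end{Theorem}

In this case the environment labels are the only side information needed. The increasing sequence may be bounded by an arbitrarily small constant.

\section{Computationally Efficient Causal Learning}\label{sec:alg}

\subsection{Benign Landscape}

From now on in this section $\Ec$ is finite. Define the weighted risk and the flatness error by
\[
R_w(f)=\sum_ew_e\,\E_e\big[\one_\Xc(X)(Y-f(X))^2\big],\qquad B(w)=\sup_{d\in\R^p}\eu^{-\kappa N(d)}|1-\mu_w(d)|.
\]

\begin{Proposition}\label{prop:land}
Suppose Condition~\ref{cond:tail} holds and $\eta:=MB(w)<1$. Then $R_w$ is $2(1-\eta)$-strongly convex and $2(1+\eta)$-smooth on $L^2(\Xc)$. Its minimizer $f_w$ satisfies $\|f_w-f^*\|_{L^\infty(\Xc)}\le2\eta/(1-\eta)$.
\end{Proposition}

The weights that remove the bias thus also make the objective convex over all square integrable predictors, despite their signs.

\subsection{Algorithm Design and Minimax Rate}

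We observe $n$ independent samples $(x_i^e,y_i^e)$ in each environment. For $w_e=\gamma_et_e^k/a$, formula \eqref{eq:mu} shows that $B(w)$ is the first term of
\begin{equation}\label{eq:J}
J_\eps(\gamma)=\sup_{r\ge0}\ \eu^{-\kappa r}\Big|1-\sum_e\gamma_e\eu^{-r/t_e}\Big|+\eps\|\gamma\|_1 .
\end{equation}
The second term controls the variance. The unknown factor $a$ does not affect the minimizer of $R_w$ and can be dropped.

\begin{Algorithm}\label{alg}
The inputs are the data, the doses, $q$, $\kappa$, a smoothness $\alpha>0$, and a bandwidth $h$ with $1/h\in\mathbb N$.
\begin{enumerate}
\item Put $\eps=(nh^p)^{-1/2}$, let $\gamma$ minimize $J_\eps$, and set $w_e=\gamma_et_e^k$.
\item Divide $\Xc$ into cubes of side $h$. On each cube $Q$, minimize $\sum_ew_e\sum_{i:\,x_i^e\in Q}(y_i^e-f(x_i^e))^2$ over polynomials $f$ of degree less than $\alpha$. Use $f=0$ if this quadratic is not strictly convex. Truncate the result to $[-1,1]$ and call it $\hat f$.
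\end{enumerate}
\end{Algorithm}

Step 1 is a convex problem in $|\Ec|$ variables that does not involve the data. Step 2 is linear algebra. Neither step estimates a graph or searches over subsets.

Let $\Mc_\alpha$ consist of the models in $\Mc$ whose causal function lies in the unit $\alpha$-H\"older ball on $\Xc$. The mechanisms themselves need not be smooth. For a maximal dose $T$, define
\begin{equation}\label{eq:theta}
\theta=\frac2\pi\arcsin\frac{\kappa T}{1+\kappa T}.
\end{equation}

\begin{Theorem}\label{thm:upper}
Suppose the doses lie in $(0,T]$, and every closed subinterval of $(0,T]$ of length $T/\{32(1+\kappa T)\log^2n\}$ contains one. With $h\asymp n^{-\theta/(2\alpha+p\theta)}$, Algorithm~\ref{alg} satisfies
\[
\sup_{\Mc_\alpha}\E\|\hat f-f^*\|_{L^2(\Xc)}^2\lesssim n^{-2\alpha\theta/(2\alpha+p\theta)}.
\]
With probability tending to one, all the quadratics in Step 2 are strictly convex.
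\end{Theorem}

\begin{Theorem}\label{thm:lower}
Consider any procedure that draws $n$ observations in total, at doses in $[0,T]$ that it may choose adaptively. For every $\theta'\in(\theta,1)$, its output $\hat f$ satisfies
\[
\sup_{\Mc_\alpha}\E\|\hat f-f^*\|_{L^2(\Xc)}^2\gtrsim n^{-2\alpha\theta'/(2\alpha+p\theta')}.
\]
\end{Theorem}

Theorem~\ref{thm:upper} needs only $O(\log^2n)$ equally spaced doses. As a function of the total sample size, the minimax risk is therefore $n^{-2\alpha\theta/(2\alpha+p\theta)+o(1)}$.

To interpret $\theta$, take isotropic Gaussian interventions of variance at most $\sigma^2$, and natural values $G(x)\sim\mathcal N(0,\tau^2I)$. Any $\kappa<\tau^{-2}$ is then admissible, and $\theta$ approaches $\frac2\pi\arcsin\{\sigma^2/(\sigma^2+\tau^2)\}$. The argument of the arcsine is the share of covariate variance due to the intervention. If $G$ is bounded on $\Xc$, every $\kappa$ is admissible. For any $T>0$, the exponent can then be brought arbitrarily close to $2\alpha/(2\alpha+p)$, the optimal exponent in a randomized experiment. The constants grow with $\kappa$.

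\subsection{Weights from Environment Labels Alone}

Sufficiently strong environments can be calibrated from the data. Let $\hat p_e$ be the fraction of the first half of sample $e$ that falls in $\Xc$, and define
\begin{equation}\label{eq:self}
w_e=\frac1{\hat p_e}\prod_{e'\ne e}\frac{\hat p_{e'}^{\,1/k}}{\hat p_{e'}^{\,1/k}-\hat p_e^{\,1/k}} .
\end{equation}
Run Step 2 of Algorithm~\ref{alg} with these weights on the second halves, and return zero if \eqref{eq:self} is undefined.

\begin{Theorem}\label{thm:labels}
There is $T_0=T_0(\kappa,M,k)$ with the following property. For $T>T_0$, put
\[
\theta_1=\frac{\log(T/T_0)}{\log(218\,T/T_0)},\qquad h\asymp n^{-\theta_1/(2\alpha+p\theta_1)},\qquad K=\Big\lceil\frac{\log(nh^p)}{2\log(218\,T/T_0)}\Big\rceil .
\]
Suppose there are $K$ environments whose unknown doses lie in $[T,2T]$ and are pairwise at least $T/(2K)$ apart. Then the weights \eqref{eq:self} give $\sup_{\Mc_\alpha}\E\|\hat f-f^*\|^2_{L^2(\Xc)}\lesssim n^{-2\alpha\theta_1/(2\alpha+p\theta_1)}$.
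\end{Theorem}

\subsection{Proof Sketch}

By \eqref{eq:dens} and \eqref{eq:mu}, dose $t$ reveals the Laplace transform $s\mapsto\E[\eu^{-sN(D_x)}Y(x)]$ at $s=1/t$, up to the factor $a$. The causal function is its value at $s=0$. Under Condition~\ref{cond:tail}, the transform is bounded and analytic on $\operatorname{Re}s>-\kappa$. By duality, good weights exist if every such function that is small at the points $1/t_e$ is also small at zero. Conversely, each bounded analytic function can be hidden in the confounding of a model in $\Mc$. The upper and lower bounds thus come from the same extremal problem.

\section{Limited Additive Interventions}\label{sec:lim}

Suppose that only the covariates in an unknown nonempty set $S_L$ are perturbed. Thus $\delta_j^e=0$ for $j\notin S_L$, and $\delta^e_{S_L}$ satisfies Condition~\ref{cond:shape} on $\R^{S_L}$.

\begin{Condition}\label{cond:lim}
Every child of $Y$ belongs to $S_L$. There are independent functions $H'$ and $H''$ of $H$ such that $g_Y$ depends on $H$ only through $H'$, and each $g_j$ with $j\notin S_L$ depends on $H$ only through $H''$.
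\end{Condition}

\begin{Theorem}\label{thm:limited}
Let two models satisfy Condition~\ref{cond:lim}, possibly with different sets $S_L$. Suppose they have the same doses, that these satisfy Condition~\ref{cond:sum}, and that the models generate the same $(P_e)_{e\in\Ec}$. Then $f^*(X)=\tilde f^*(X)$ almost surely in every environment.
\end{Theorem}

Wang et al.\ \cite[Section 5]{negdro} show that perturbing the children of the outcome suffices in a linear model whose outcome is unconfounded. Theorem~\ref{thm:limited} reaches this conclusion for arbitrary mechanisms, and allows any confounding between the outcome and the perturbed covariates.

\section{Conclusion}

Negative weights can reconstruct a randomized experiment from environments that are all confounded. This gives an exact identification condition and a convex estimator with the optimal exponent, with no restriction on the form of the mechanisms. Some limits remain. Our bounds match in the exponent but not up to constants, and like any nonparametric rate they deteriorate with $p$. We do not claim that the exponent in Theorem~\ref{thm:labels} is optimal. For doses that are both weak and unknown, we have proved identification but no rate.

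\appendix
\section{Proofs of Main Results}

\subsection{Preparation}

The following three lemmas are proved in Appendix~\ref{app:B}, together with Lemma~\ref{lem:dens}.

\begin{Lemma}[Extrapolation]\label{lem:ext}
\textup{(a)} Suppose Condition~\ref{cond:sum} holds. If a constant multiple $F$ of an element of $\Ac$ vanishes at every $1/t_e$, and $F(0+)=\lim_{s\downarrow0}F(s)$ exists, then $F(0+)=0$.

\textup{(b)} For finite $\Ec$, we have $\min_\gamma J_0(\gamma)\le\prod_e(1+2\kappa t_e)^{-1}$.

\textup{(c)} Let $\Ec$ be finite and $\ell=\log(1/\eps)\ge1$. If every closed subinterval of $(0,T]$ of length $T/\{128(1+\kappa T)\ell^2\}$ contains a dose, then $\min_\gamma J_\eps(\gamma)\le6\eps^\theta$.
\end{Lemma}

\begin{Lemma}[Realization]\label{lem:real}
Fix $\kappa'>\kappa$. There are a constant $c_0>0$, bounded numbers $(A_t)_{t>0}$, and a density $\rho$ that is bounded away from zero on compact sets, with the following property. For every $F\in\Ac$ and every measurable $\psi$ with $|\psi|\le\one_\Xc$, some model in $\Mc$ has $X=U+\delta$ with $U\sim\rho$, has $Y\in\{\pm1\}$, and satisfies
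\[
f^*=c_0F(\kappa')\,\psi,\qquad m_t=A_tF(\kappa'+1/t)\,\psi\quad(t>0),\qquad m_0=0 .
\]
\end{Lemma}

\begin{Lemma}[Risk for fixed weights]\label{lem:risk}
Run Step 2 of Algorithm~\ref{alg} with any positive multiple of a deterministic weight vector $w$. Uniformly over $\Mc_\alpha$,
\[
\E\|\hat f-f^*\|^2_{L^2(\Xc)}\lesssim h^{2\alpha}+B(w)^2+\frac1{nh^p}\sum_ew_e^2\|\mu_e\|_\infty .
\]
\end{Lemma}

\subsection{Proofs of Propositions \ref{prop:dual} and \ref{prop:land}}

For Proposition~\ref{prop:dual}, Lemma~\ref{lem:dens} and $|Y|\le1$ give
\[
\Big|f^*(x)-\sum_ew_e(x)m_e(x)\Big|\le\E\Big|1-\sum_ew_e(x)\mu_e(D_x)\Big|.
\]
The functions $m_e$ are determined by the $P_e$, so the distance is at most $2\omega$.

For the converse, apply (F3) in $L^1(\Xc\times\mathcal H)$, where $\mathcal H$ is the range of $H$ equipped with its law. Take the vector $1$ and the subspace of functions $\sum_ew_e(x)\mu_e(D_x)$. We obtain $b(x,H)\in[-1,1]$ with $\int_\Xc\E\,b(x,H)\,dx=\omega$ and $\E[b(x,H)\mu_e(D_x)]=0$ for all $e$ and almost all $x$. Set $b=0$ for $x\notin\Xc$. Generate the covariates by $X=G(X)+\delta^e$, and let $Y_\pm(x)\in\{\pm1\}$ have conditional mean $\pm b(x,H)$ given $H$. These are models of the form \eqref{eq:sem} in which $Y$ comes last. Both have $m_e=0$ for all $e$, so they generate the same laws. Their causal functions are at distance at least $2\omega$.

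For Proposition~\ref{prop:land}, put $\pi_w=\sum_ew_e\pi_e$ and $m_w=\sum_ew_em_e$. On $\Xc$ we have $\E|1-\mu_w(D_x)|\le MB(w)$, and hence
\begin{equation}\label{eq:bias}
|\pi_w-1|\le MB(w),\qquad|m_w-f^*|\le MB(w).
\end{equation}
Up to an additive constant, $R_w(f)=\int_\Xc(\pi_wf^2-2m_wf)$. This gives the curvature bounds and $f_w=m_w/\pi_w$. The bound on $f_w-f^*$ follows from \eqref{eq:bias} and $|f^*|\le1$. \qed

\subsection{Proofs of Theorems \ref{thm:iff} and \ref{thm:finite}}

\noindent\textbf{Step-1: Sufficiency.} Let $\phi$ be bounded and vanish for $x$ outside a bounded set. The function
\[
F_\phi(s)=a\int\E\big[\eu^{-sN(D_x)}\phi(x,Y(x))\big]\,dx
\]
is bounded and analytic on $\mathbb C_+$, and real on $(0,\infty)$. By dominated convergence, $F_\phi(0+)=a\int\E\,\phi(x,Y(x))\,dx$. By \eqref{eq:dens} and \eqref{eq:mu}, $F_\phi(1/t_e)=t_e^kP_e\phi$.

Mark the second model with tildes. Lemma~\ref{lem:ext}(a), applied to $F_\phi-\tilde F_\phi$, gives $F_\phi(0+)=\tilde F_\phi(0+)$. Taking $\phi=\one_\Xc$ shows that $a=\tilde a$. Taking $\phi=\one\{x\in A,\ y\le y_0\}$ for bounded measurable $A$ and rational $y_0$ proves Theorem~\ref{thm:iff}(a).

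\medskip\noindent\textbf{Step-2: Upper bound on the gap.} Let $\Pi=\prod_e(1+2\kappa t_e)^{-1}$. If $M\Pi>1/3$, the bound holds because $\mathrm{gap}\le2$. Otherwise Lemma~\ref{lem:ext}(b) gives weights with $MB(w)\le M\Pi\le1/3$. The function $f_w$ is the same in both models, and by Proposition~\ref{prop:land} it is within $3M\Pi$ of each causal function.

\medskip\noindent\textbf{Step-3: Necessity and the lower bound.} Suppose $\sum_et_e<\infty$, and put $\lambda_e=\kappa'+1/t_e$. Since $\sum_e1/\lambda_e<\infty$, (F1) shows that $F(z)=\prod_e(\lambda_e-z)/(\lambda_e+z)$ belongs to $\Ac$. It vanishes at each $\lambda_e$, and
\[
F(\kappa')=\prod_e(1+2\kappa't_e)^{-1}>0.
\]
The model of Lemma~\ref{lem:real} therefore has $m_e=0$ for all $e$, $m_0=0$, and $f^*=c_0F(\kappa')\psi$. This proves Theorem~\ref{thm:iff}(b). Comparing $\psi=\one_\Xc$ with $\psi=0$ gives the lower bound in Theorem~\ref{thm:finite}. \qed

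\subsection{Proof of Theorem \ref{thm:unknown}}

\noindent\textbf{Step-1: The curve $t\mapsto P_t$.} Each model defines $P_t$ for all $t>0$. We record four properties.

(i) For bounded $\phi$, the number $P_t\phi$ is the integral of a fixed bounded function against $\mu_t$. By \eqref{eq:mu} it is real analytic in $t$, and $P_t$ is continuous in total variation.

(ii) Since $\pi_t\le at^{-k}$, the mass of every bounded set tends to zero as $t\to\infty$.

For the other two properties, let $X_j$ be the first covariate in a causal order. Then $X_j=U+t^{1/q}\xi_j$, where $U$ is a function of $H$ alone. Since $N(d)\gtrsim\|d\|^q$ and $q>1$, both $\xi_j$ and, by Condition~\ref{cond:tail}, $U$ have all exponential moments.

(iii) We have $P_t\le CP_{t'}$ for some finite $C$ if and only if $t\le t'$. Indeed, $t\le t'$ gives $\mu_t\le(t'/t)^k\mu_{t'}$. Conversely, let $\sigma>\sigma'$ be the two scales and put $\chi(u)=\E\,\eu^{u\xi_j}$. Domination would give $\chi(u\sigma)\le C\chi(u\sigma')$ for all $u$. But Jensen's inequality gives $\chi(u\sigma)\ge\chi(u\sigma')^{\sigma/\sigma'}$, and $\chi(u\sigma')\to\infty$ as $u\to\infty$.

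(iv) For each $t$ there is a bounded $\phi$ with $\frac d{dt}P_t\phi\ne0$. Indeed,
\[
|\E_t\eu^{iuX_j}|^2=|\E\,\eu^{iuU}|^2\,|\E\,\eu^{iut^{1/q}\xi_j}|^2
\]
has nonzero derivative in $t$ for small $u\ne0$, because $\xi_j$ has positive variance. So $\cos(uX_j)$ or $\sin(uX_j)$ will do.

\medskip\noindent\textbf{Step-2: Continuation.} Let $A$ be the set of $t>0$ for which $P_t=\tilde P_{\tilde t}$ for some $\tilde t>0$. By (iii), $\tilde t$ is unique and increases strictly with $t$. We claim that if $t_i\in A$ increases strictly to $t_*<\infty$, then $A$ contains a neighborhood of $t_*$.

The laws $P_{t_i}$ converge in total variation. By (ii), the matching doses $\tilde t_i$ therefore increase to a finite limit $\tilde t_*$, and $P_{t_*}=\tilde P_{\tilde t_*}$. Choose $\phi_0$ as in (iv) for the second model at $\tilde t_*$. The inverse function theorem gives an analytic function $v$ on an interval around $t_*$ with $\tilde P_{v(t)}\phi_0=P_t\phi_0$, and with $v(t_i)=\tilde t_i$ for large $i$. For any bounded $\phi$, the analytic function $P_t\phi-\tilde P_{v(t)}\phi$ vanishes at these $t_i$, hence on the whole interval. This proves the claim.

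\medskip\noindent\textbf{Step-3: Passing to infinite dose.} The set $A$ is unbounded. This is clear if the given increasing sequence is unbounded. If it has a finite limit $t_*$, then $\sup\{t:[t_*,t)\subseteq A\}$ exceeds $t_*$ by the claim, and cannot be finite, again by the claim.

Take $t_i\uparrow\infty$ in $A$. Then $\tilde t_i\uparrow\infty$ as well, since otherwise $P_{t_i}$ would converge in total variation, contrary to (ii). For almost every $x$ and every rational $y_0$, Lemma~\ref{lem:dens} gives
\[
P_{t_i}(Y\le y_0\mid X=x)=\frac{\E[\eu^{-N(D_x)/t_i}\one\{Y(x)\le y_0\}]}{\E\,\eu^{-N(D_x)/t_i}}\longrightarrow\Pr(Y(x)\le y_0).
\]
The same sequence converges to the corresponding probability in the second model. \qed

\subsection{Proof of Theorem \ref{thm:upper}}

We may assume that $n$ is large. Then $\eps=(nh^p)^{-1/2}$ satisfies $1\le\log(1/\eps)\le\frac12\log n$, so Lemma~\ref{lem:ext}(c) gives $J_\eps(\gamma)\le6\eps^\theta$. For $w_e=\gamma_et_e^k/a$, it follows that $B(w)\le6\eps^\theta$ and
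\[
\frac1{nh^p}\sum_ew_e^2\|\mu_e\|_\infty\le\frac{T^k}a\,\eps^2\|\gamma\|_1^2\lesssim\eps^{2\theta}.
\]
Lemma~\ref{lem:risk} bounds the risk by a multiple of $h^{2\alpha}+(nh^p)^{-\theta}$. Our choice of $h$ gives the stated rate.

For convexity, consider the Gram matrix $\hat\Sigma$ of one cube, defined in the proof of Lemma~\ref{lem:risk}. Its mean is $I+O(\eps^\theta)$. Each entry is a sum of independent terms of size $O(\eps^2\|\gamma\|_1)=O(\eps^{1+\theta})$, with total variance $O(\eps^{2\theta})$. Bernstein's inequality gives $\Pr(\|\hat\Sigma-I\|>1/2)\lesssim\exp(-c\eps^{-2\theta})$ for some $c>0$. Since $1/\eps$ grows like a power of $n$, a union bound over the $h^{-p}\le n$ cubes completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

Choose $\kappa'>\kappa$ so that \eqref{eq:theta} gives $\theta'$ when $\kappa$ is replaced by $\kappa'$. Take $h\asymp n^{-\theta'/(2\alpha+p\theta')}$ with $1/h\in\mathbb N$, and put $\eps=(nh^p)^{-1/2}$. Then $\eps^{\theta'}\asymp h^\alpha$. We may assume that $n$ is large, so that $\eps<1$.

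\medskip\noindent\textbf{Step-1: An extremal function.} Put $\lambda_0=\kappa'+1/T$, and choose $\nu>0$ with $\cosh(\pi\nu/2)=1/\eps$. The map $u\mapsto\lambda_0\cosh u$ sends the strip $|\operatorname{Im}u|<\pi/2$ onto $\mathbb C_+$, and identifies only $u$ and $-u$. Hence
\[
F(\lambda_0\cosh u)=\eps\cos(\nu u)
\]
defines an analytic function on $\mathbb C_+$, the singularity at $\lambda_0$ being removable. Since $|\cos(\nu u)|\le\cosh(\nu\operatorname{Im}u)$, we have $F\in\Ac$ and $|F|\le\eps$ on $[\lambda_0,\infty)$. The point $\kappa'$ corresponds to $u=i(1-\theta')\pi/2$. Therefore
\[
F(\kappa')=\eps\cosh\{(1-\theta')\pi\nu/2\}\asymp\eps^{\theta'}\asymp h^\alpha.
\]

\medskip\noindent\textbf{Step-2: A hypercube of models.} Fix a nonzero smooth $\chi:\R^p\to[0,1]$ with compact support in $(0,1)^p$. Let $\chi_Q$ be its rescaled copy on each of the $h^{-p}$ cubes $Q$. For signs $\tau=(\tau_Q)$, apply Lemma~\ref{lem:real} to $F$ and $\psi_\tau=c\sum_Q\tau_Q\chi_Q$. The resulting causal function consists of disjoint bumps of width $h$ and height of order $ch^\alpha$. For a small constant $c$, all these models belong to $\Mc_\alpha$.

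\medskip\noindent\textbf{Step-3: Indistinguishability.} For $0\le t\le T$, Step-1 gives $|m_t|\lesssim c\eps$. The density $\pi_t(x)=\E\,\rho(x-t^{1/q}\xi)$ does not depend on $\tau$, and it is bounded away from zero on $\Xc$, uniformly in $t\le T$. So $|m_t/\pi_t|\le1/2$ for small $c$.

Two laws on $\{\pm1\}$ with means $b$ and $-b$, where $|b|\le1/2$, have divergence at most $4b^2$. Flipping $\tau_Q$ therefore changes the law of one observation, at any allowed dose, by a divergence of at most
\[
4\int_Qm_t^2/\pi_t\lesssim c^2\eps^2h^p=c^2/n .
\]
By the chain rule, the divergence for $n$ adaptively drawn observations is at most $1/2$ when $c$ is small. Estimate each $\tau_Q$ by the sign whose bump is closer to $\hat f$ in $L^2(Q)$. Each wrong sign costs a squared error of order at least $h^{2\alpha+p}$. By (F4), the worst-case risk is at least of order $h^{2\alpha}$. \qed

\subsection{Proof of Theorem \ref{thm:labels}}

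\noindent\textbf{Step-1: An observable substitute for the dose.} The function $\Lambda(s)=\int_\Xc\E\,\eu^{-sN(D_x)}dx$ is analytic and bounded by $M$ on $|s|<\kappa$, and $\Lambda(0)=1$. Put $v(s)=s\Lambda(s)^{1/k}$. By Cauchy's estimates there is $s_0=s_0(\kappa,M,k)\in(0,\kappa)$ such that $|\Lambda-1|\le1/2$ and $|v'-1|\le1/2$ on $|s|\le s_0$. Thus $v$ is injective on this disc, and by Rouch\'e's theorem its image contains $|z|<s_0/2$. There define
\[
\Xi_r(z)=\eu^{-rv^{-1}(z)}\big/\Lambda(v^{-1}(z)),\qquad r\ge0 .
\]
This function is analytic, with $\Xi_r(0)=1$ and $|\Xi_r|\le2\eu^{\kappa r}$. Set $T_0=16/s_0$ and $p_e=P_e(X\in\Xc)$. By \eqref{eq:dens} and \eqref{eq:mu},
\[
z_e:=v(1/t_e)=(p_e/a)^{1/k},\qquad\Xi_{N(d)}(z_e)=\mu_e(d)/p_e .
\]
The points $z_e$ lie in $(0,3/(2T)]$ and are pairwise at least $1/(16KT)$ apart.

\medskip\noindent\textbf{Step-2: Size of the weights.} Let $\eps=(nh^p)^{-1/2}$ and let $n$ be large. The $p_e$ are bounded below, and $n\eps^2$ grows like a power of $n$. By Hoeffding's inequality, $|\hat p_e/p_e-1|\le\eps$ for all $e$, outside an event of probability $O(1/n)$. That event contributes $O(1/n)$ to the risk, so we condition on first halves that lie in its complement.

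Since $K\eps\to0$, the points $\hat z_e=(\hat p_e/a)^{1/k}$ lie in $(0,2/T]$ and are at least $1/(20KT)$ apart. The numbers $\gamma_e=\hat p_ew_e$ are the Lagrange coefficients for evaluation at zero from these points. Ordering the points gives
\[
\|\gamma\|_1\le\sum_{i=1}^K\frac{(40K)^{K-1}}{(i-1)!\,(K-i)!}=\frac{(80K)^{K-1}}{(K-1)!}\le(80\eu)^K\le218^K .
\]

\medskip\noindent\textbf{Step-3: Flatness.} The residue theorem gives
\[
1-\sum_e\gamma_e\Xi_r(\hat z_e)=\frac1{2\pi i}\oint_{|z|=s_0/4}\frac{\Xi_r(z)}z\prod_e\frac{\hat z_e}{\hat z_e-z}\,dz .
\]
Since $\hat z_e\le2/T\le s_0/8$, the right side has modulus at most $2\eu^{\kappa r}(T_0/T)^K$. By Cauchy's estimate for $\Xi_r'$, replacing each $\Xi_r(\hat z_e)$ by $(p_e/\hat p_e)\Xi_r(z_e)$ changes the sum by $O(\eps\|\gamma\|_1\eu^{\kappa r})$. At $r=N(d)$, the new sum is $\mu_w(d)$. Hence, by the choice of $K$,
\[
B(w)\lesssim(T_0/T)^K+218^K\eps\lesssim\eps^{\theta_1}.
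\]
The last term in Lemma~\ref{lem:risk} is $O(\eps^2\|\gamma\|_1^2)=O(\eps^{2\theta_1})$. Applying that lemma to the second halves proves the theorem. \qed

\subsection{Proof of Theorem \ref{thm:limited}}

For $z\in\R^{S_L}$, let $X(z)$ be the covariate vector when $X_{S_L}$ is set to $z$, and put $D_z=z-G_{S_L}(X(z))$. The map $z\mapsto D_z$ is again triangular, so the proof of Lemma~\ref{lem:dens} gives
\[
P_e\phi=\int\E\big[\mu_e(D_z)\,\phi(X(z),Y(X(z)))\big]\,dz .
\]
Let $\mathbb Q$ be the measure obtained by replacing $\mu_e$ with $1$. It is nonzero and finite on bounded sets, and $P_e\ll\mathbb Q$. Put $k=|S_L|/q$. For bounded $\phi$ with bounded support, we have $P_e\phi=t_e^{-k}F_\phi(1/t_e)$, where $F_\phi$ is bounded and analytic on $\mathbb C_+$ and $F_\phi(0+)=a\,\mathbb Q\phi$.

Label the two models so that $\tilde k\ge k$. The function
\[
(1+s)^{k-\tilde k}\big\{F_\phi(s)-s^{\tilde k-k}\tilde F_\phi(s)\big\}
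\]
is bounded on $\mathbb C_+$ and vanishes at every $1/t_e$. By Lemma~\ref{lem:ext}(a) it tends to zero as $s\downarrow0$. If $\tilde k>k$, this would force $\mathbb Q=0$. Hence $\tilde k=k$ and $a\mathbb Q=\tilde a\tilde{\mathbb Q}$.

By Condition~\ref{cond:lim}, $X(z)$ is a function of $(z,H'')$, while the random function $Y(\cdot)$ depends only on $H'$. By independence, $\mathbb Q[\chi(X)Y]=\mathbb Q[\chi(X)f^*(X)]$ for every bounded $\chi$ with bounded support. The same holds in the second model. So $f^*=\tilde f^*$ almost everywhere under $\mathbb Q$, and hence under each $P_e$. \qed

\section{Proofs of Technical Lemmas}\label{app:B}

\subsection{Proof of Lemma \ref{lem:dens}}

Condition on $H$ and order the variables causally. Then $G_j(x)$ depends only on the coordinates that precede $j$. This is also true when $Y$ is a parent of $X_j$, because the parents of $Y$ then precede $X_j$. The map $x\mapsto D_x$ is therefore a composition of measurable shears. It is a bijection of $\R^p$, and it preserves Lebesgue measure by Fubini's theorem. Equations \eqref{eq:sem} say that $D_X=\delta^e$ and $Y=Y(X)$. Since $\delta^e$ is independent of $H$, the conditional density of $X$ is $\mu_e(D_x)$. Averaging over $H$ gives \eqref{eq:dens}. \qed

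\subsection{Proof of Lemma \ref{lem:ext}}

\noindent\textbf{Step-1: Part (a).} If the doses are unbounded, the zeros $1/t_e$ accumulate at zero and the claim is immediate. Otherwise take $0<s<1/\sup_et_e$. By (F1), $|F(s)|$ is at most a constant times $\prod_e(1-st_e)/(1+st_e)$. This product is zero because $\sum_et_e=\infty$.

\medskip\noindent\textbf{Step-2: Duality and part (b).} Put $\lambda_e=\kappa+1/t_e$, and equip $C_0[0,\infty)\times\R^{\Ec}$ with the norm $\|g\|_\infty+\|y\|_1$. Then $\min J_\eps$ is the distance from $(\eu^{-\kappa r},0)$ to the finite-dimensional subspace of pairs $(\sum_e\gamma_e\eu^{-\lambda_er},\eps\gamma)$. By (F3) and the Riesz representation theorem, there is a signed measure of total variation at most one whose Laplace transform $F$ satisfies
\[
F\in\Ac,\qquad F(\kappa)=\min J_\eps,\qquad|F(\lambda_e)|\le\eps\quad(e\in\Ec).
\]
For $\eps=0$, (F1) gives $F(\kappa)\le\prod_e(\lambda_e-\kappa)/(\lambda_e+\kappa)$, which is part (b).

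\medskip\noindent\textbf{Step-3: Reduction of part (c) to the real line.} Put $\lambda_0=\kappa+1/T$. The function $\Psi(u)=F(\lambda_0\cosh u)\,\eu^{-\cosh u}$ is even, analytic and bounded by one on $|\operatorname{Im}u|<\pi/2$. Let $\zeta=\sup_\R|\Psi|$. We have $\kappa=\lambda_0\cosh u$ at $u=i(1-\theta)\pi/2$, so (F2) gives $F(\kappa)\le\eu\,\zeta^\theta$. It suffices to show that $\zeta\le2\eps$.

\medskip\noindent\textbf{Step-4: From the doses to the real line.} Suppose $\zeta>2\eps$. The supremum is attained at some $u_*\ge0$, and $\eu^{-\cosh u_*}\ge\zeta$ gives $\cosh u_*\le\ell$. By (F2), we have $|\Psi|\le\zeta\eps^{-2/(\pi\ell)}\le2\zeta$ on $|\operatorname{Im}u|\le1/\ell$. Cauchy's estimate then gives $|\Psi'|\le2\zeta\ell$ on $\R$.

Put $\eta=1/(4\ell)$. The map $t(u)=1/(\lambda_0\cosh u-\kappa)$ sends $[u_*,u_*+\eta]$ onto a subinterval of $(0,T]$ of length at least
\[
\frac{\cosh(u_*+\eta)-\cosh u_*}{\lambda_0\cosh u_*\cosh(u_*+\eta)}\ \ge\ \frac{\frac12\eta^2\cosh u_*+\eta\sinh u_*}{2\lambda_0\cosh^2u_*}\ \ge\ \frac{\eta^2}{8\lambda_0}=\frac T{128(1+\kappa T)\ell^2}.
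\]
For the last inequality, keep the first term of the numerator if $\cosh u_*\le2$. Otherwise keep the second, and use $\sinh u_*\ge\frac12\cosh u_*$ and $\cosh u_*\le\ell$.

This subinterval contains a dose, so $|\Psi(u)|\le\eps$ for some $u\in[u_*,u_*+\eta]$. Hence $\zeta\le\eps+2\zeta\ell\eta=\eps+\zeta/2$, a contradiction. \qed

\subsection{Proof of Lemma \ref{lem:real}}

\noindent\textbf{Step-1: Inverting the Laplace transform.} Put $F_1(z)=F(z)(1+z)^{-k-1}$ and
\[
\varphi(r)=\frac1{2\pi i}\int_{\operatorname{Re}z=v}\eu^{zr}F_1(z)\,dz .
\]
The integral converges absolutely, is real, and by Cauchy's theorem does not depend on $v>0$. It satisfies $|\varphi(r)|\le C_k\eu^{vr}(1+v)^{-k}$. Letting $v\to\infty$ shows that $\varphi=0$ on $(-\infty,0]$. Taking $v=1/r$ shows that $|\varphi(r)|\lesssim\min(1,r^k)$ for $r>0$. By Fourier inversion, $\int_0^\infty\eu^{-zr}\varphi(r)\,dr=F_1(z)$ on $\mathbb C_+$. Define $b(0)=0$ and $b(r)=r^{1-k}\eu^{-\kappa'r}\varphi(r)$ for $r>0$. Then $|b(r)|\lesssim r\eu^{-\kappa'r}$, uniformly in $F$.

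\medskip\noindent\textbf{Step-2: The covariates.} By homogeneity and continuity, $N(x-u)/N(-u)\to1$ as $\|u\|\to\infty$, uniformly in $x\in\Xc$. Hence
\[
\rho_1(u)\propto\sup_{x\in\Xc}\{1+N(x-u)\}\,\eu^{-\kappa'N(x-u)}
\]
defines a positive continuous density. Because $\kappa'>\kappa$, we have $\sup_{x\in\Xc}\int\eu^{\kappa N(x-u)}\rho_1(u)\,du<\infty$. Let $\rho_0$ be the uniform density on a small ball about the origin, and put $\rho=(1-\eta)\rho_0+\eta\rho_1$. Take $X=U+\delta$ with $U\sim\rho$, so that $D_x=x-U$. Since $M>\max_\Xc\eu^{\kappa N}$, Condition~\ref{cond:tail} holds if the ball and $\eta>0$ are small enough.

\medskip\noindent\textbf{Step-3: The outcome.} Using an independent uniform variable, let $Y(x)\in\{\pm1\}$ have conditional mean
\[
\E[Y(x)\mid U=u]=c_1\psi(x)\,b(N(x-u))/\rho(u).
\]
This lies in $[-1,1]$ for a small $c_1>0$ that does not depend on $F$ or $\psi$. The volume of $\{N\le r\}$ is proportional to $r^k$, and $a\int\eu^{-N}=1$. So $N$ maps Lebesgue measure to $r^{k-1}dr/(a\Gamma(k))$. For every $s\ge0$, it follows that
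\[
\E\big[Y(x)\eu^{-sN(D_x)}\big]=\frac{c_1\psi(x)}{a\Gamma(k)}\int_0^\infty b(r)\eu^{-sr}r^{k-1}dr=\frac{c_1\psi(x)}{a\Gamma(k)}F_1(\kappa'+s).
\]
Taking $s=0$ gives the formula for $f^*$. Taking $s=1/t$ and multiplying by $at^{-k}$ gives the formula for $m_t$, with
\[
A_t=\frac{c_1}{\Gamma(k)}\,t^{-k}(1+\kappa'+1/t)^{-k-1}\le\frac{c_1}{\Gamma(k)} .
\]
Without intervention $X=U$, and $m_0=0$ because $b(0)=0$. \qed

\subsection{Proof of Lemma \ref{lem:risk}}

Fix a cube $Q$. Let $\phi$ be the vector of an orthonormal basis of the polynomials of degree less than $\alpha$, with respect to the uniform probability on $Q$. By scaling, $\|\phi\|\lesssim1$ on $Q$. Write $\hat P_e$ for the empirical law of sample $e$, and define
\[
\hat\Sigma=h^{-p}\sum_ew_e\hat P_e[\one_Q\phi\phi^\top],\qquad\hat b=h^{-p}\sum_ew_e\hat P_e[\one_Q\phi Y],\qquad b=h^{-p}\int_Q\phi f^* .
\]
Note that $\|b\|\le1$. By \eqref{eq:bias}, each entry of $\hat\Sigma-I$ and of $\hat b-b$ has mean $O(B(w))$. Lemma~\ref{lem:dens} gives $P_e(X\in Q)\le h^p\|\mu_e\|_\infty$, so each entry has variance $O(V)$, where $V=(nh^p)^{-1}\sum_ew_e^2\|\mu_e\|_\infty$. Thus $Z=\|\hat\Sigma-I\|+\|\hat b-b\|$ satisfies $\E Z^2\lesssim B(w)^2+V$.

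If $Z\le1/2$, the fitted coefficient vector is $\hat\Sigma^{-1}\hat b$, and it is within $2Z$ of $b$. Truncation does not increase the error. If $Z>1/2$, then $|\hat f-f^*|\le2\le4Z$. In both cases,
\[
|\hat f-f^*|\lesssim Z+|\phi^\top b-f^*|\quad\text{on }Q.
\]
The polynomial $\phi^\top b$ is the $L^2(Q)$ projection of $f^*$, so Taylor's theorem gives $\int_Q(\phi^\top b-f^*)^2\lesssim h^{2\alpha+p}$. Squaring, integrating and summing over the $h^{-p}$ cubes proves the lemma. \qed

\end{document}
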